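# Optimal Packings of Equal Circles in a Unit Square – an Infinite Family of Exact Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Densest packings of $n$ equal circles in a square have so far been determined for finitely many $n$ only. We solve the problem for infinitely many $n$. If $3q^2-p^2\in\{8,12\}$ and $n=(pq+p+q)/2+1$ is sufficiently large, a slightly compressed hexagonal arrangement is optimal, and it is the only optimizer up to symmetry. For all sufficiently large squares we also lower the linear coefficient in Oler's bound from $2$ to the best possible value $1+1/\sqrt3$. The proofs need no computer, but they give no explicit size thresholds.

**Keywords:** circle packing, Delaunay triangulation, Oler's inequality, rigidity

**AMS Subject Classification:** 52C15, 52C25, 52C26

## 1. Introduction

Packing $n$ equal circles as densely as possible into a square amounts to the following task: *choose $n$ points of the unit square so that the closest two are as far apart as possible.* Thus one asks for the value and the maximizers of

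$$m_n=\max_{P_1,\dots,P_n\in[0,1]^2}\ \min_{i<j}|P_i-P_j|.\tag{1}$$

Markót [9] enclosed $m_{28}$ in an interval of width about $6\cdot10^{-11}$ and confined the maximizers, up to symmetry, to a small box. Interval methods then settled $n=29,30$ [12], the exact structures for $n=28,29,30$ [10], and $n=31,32,33$ [11]. To our knowledge, the only larger case with a published proof is $n=36$; see [2]. For general $n$, Oler's inequality [14, 7] says that a square of side $\sigma$ holds at most $\frac2{\sqrt3}\sigma^2+2\sigma+1$ points at mutual distances at least 1.

The present paper gives the exact value and all maximizers for an infinite sequence of instances.

**THEOREM 1.** *There is an $n_0$ with the following property. Let $p,q$ be positive integers with $3q^2-p^2\in\{8,12\}$, and suppose that $n=(pq+p+q)/2+1\ge n_0$. Then*

$$m_n=\sqrt{p^{-2}+q^{-2}},$$

*and, up to the symmetries of the square, the only maximizer is*

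$$\{(i/p,\ j/q):\ 0\le i\le p,\ 0\le j\le q,\ i+j\text{ even}\}.\tag{2}$$

Such $p,q$ are even, and $\gcd(p,q)=2$. There are infinitely many pairs, since $(p,q)\mapsto(2p+3q,p+2q)$ preserves $3q^2-p^2$.

*Table I.* The first members of the sequence. Theorem 1 covers all members from some unspecified point on.

| $(p,q)$ | (2,2) | (6,4) | (10,6) | (24,14) | (38,22) | (90,52) | (142,82) |
|---|---|---|---|---|---|---|---|
| $n$ | 5 | 18 | 39 | 188 | 449 | 2412 | 5935 |

**THEOREM 2.** *For all sufficiently large $\sigma$, a square of side $\sigma$ holds at most*

$$\frac2{\sqrt3}\sigma^2+\Big(1+\frac1{\sqrt3}\Big)\sigma+1$$

*points at mutual distances at least 1. The integer part of this bound is attained for arbitrarily large $\sigma$.*

The arrangements (2) are not new. Grids obtained from rational approximations of $\sqrt3$ were proposed as candidates by Nurmela, Östergård and aus dem Spring [13] and studied further by Szabó [16]. Our contribution is the upper bound and the uniqueness.

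Several ideas are borrowed. Counting the excess areas of triangles follows Folkman and Graham [7], and Delaunay triangles of saturated packings are used as in [3]. Treating the lattice orientation as a function of bounded variation comes from work on sticky discs [5, 8]. The link with the torus, and the role of long contact lines in rigidity, appear in [4].

## 2. Delaunay tiles and the local estimates

Angles are measured in radians, and $1^\circ$ abbreviates $\pi/180$. Triangle angles $A,B,C$ are opposite to the sides $a,b,c$. We identify $\mathbb R^2$ with $\mathbb C$, write $\cdot$ and $\times$ for the scalar product and the determinant, and put

$$k=\frac{\sqrt3}4,\qquad t_0=\frac12-k=0.06698\ldots,\qquad\gamma=\frac{\sqrt3-1}8=0.09150\ldots$$

### 2.1. TILES, FACES AND COSTS

A *packing* is a set $X\subset Q=[0,\sigma]^2$ of $N$ points at mutual distances at least 1. We call it *regular* if it lies in the interior of $Q$, is in general position, and has distance less than 1 from every point of $Q$. Any packing becomes regular if we add points until it is maximal, dilate by a factor arbitrarily close to 1, and perturb.

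Consider the Voronoi diagram of a regular packing within $Q$. It gives three kinds of *tiles*.

* Each Voronoi vertex gives a Delaunay triangle of circumradius less than 1. Its sides lie in $[1,2)$ and its angles in $(30^\circ,120^\circ)$. Its *cost* is its area minus $k$. In two adjacent triangles, the angles opposite to the common side have sum at most $180^\circ$.
* The points whose cells meet a given wall form a *chain*, which we orient counterclockwise around $Q$. Each chain edge spans a trapezoid with its projection to the wall. If the projection has length $\Delta$, the cost is the area plus $k(\Delta-1)$.
* Each corner spans a $\xi_1\times\xi_2$ rectangle with its nearest point of $X$. Its cost is $\xi_1\xi_2+k(\xi_1+\xi_2)$.

The oriented boundaries of the tiles add up to $\partial Q$, so they tile $Q$. By Euler's formula there are $2(N-1)$ triangles and trapezoids. Hence the total cost is

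$$D=\sigma^2+\sqrt3\,\sigma-2k(N-1).\tag{3}$$

The bound of Theorem 2 is equivalent to $D\ge4\gamma\sigma$.

A nonobtuse triangle with sides $1\le a\le b\le c$ has inradius $a/(\cot\frac B2+\cot\frac C2)\ge1/(2\sqrt3)$. By convexity it suffices to check this at $(B,C)=(60^\circ,60^\circ)$, $(45^\circ,90^\circ)$ and $(90^\circ,90^\circ)$. For such a triangle, therefore,

$$\operatorname{cost}\ge(a+b+c-3)/(4\sqrt3).\tag{4}$$

Let a chain edge have length $r$ and signed angle (*tilt*) $\beta$ with its wall, and let $z$ be the distance of its nearer endpoint from the wall. Some point of the wall is equidistant from both endpoints, at a distance less than 1. Hence $|\beta|<\arccos(r/2)\le60^\circ$. The trapezoid costs $z\Delta+W(r,\beta)$, where

$$W(r,\beta)=\tfrac12r^2|\sin\beta|\cos\beta+k(r\cos\beta-1).$$

The function $W(\beta)=W(1,\beta)$ is concave on $[0,60^\circ]$, vanishes at both ends, and exceeds $0.158$ at $30^\circ$. We have

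$$\partial_rW\ge k,\qquad W(\beta)\ge0.3\operatorname{dist}(\beta,60^\circ\mathbb Z).\tag{5}$$

Call the longest side of an obtuse triangle *heavy*, and all other Delaunay edges *light*. Glue the tiles along the heavy edges. The longest side of one obtuse triangle can only be a shorter side of another. The shorter sides of an obtuse triangle are less than $\sqrt3$, and at most one exceeds $\sqrt2$. So the obtuse triangles form *flaps* of one or two triangles (*single* or *double* flaps). The base of a double flap is longer than $\sqrt3$.

An *inner face* is a nonobtuse triangle together with its flaps. A *wall face* is a trapezoid together with its flap, if it has one.

For a flap with base $r$ and opposite angle $C$, put $\varphi=(180^\circ-C)/2\in(30^\circ,45^\circ)$ and $t=\frac12\sin2\varphi-k\ge0$. Then

$$r\ge2\cos\varphi,\qquad t_0(3-r^2)\le t\le t_0,\tag{6}$$

because $t$ is a concave function of $4\cos^2\varphi\in[2,3]$. All costs are nonnegative.

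By (4), the sides of an inner face $F$ have lengths $1+O(\operatorname{cost}F)$, and their directions agree modulo $60^\circ$ up to $O(\operatorname{cost}F)$. By (4) and (5), a face with a flap costs more than $0.05$.

### 2.2. VALUES OF EDGES

Put

$$L=0.34,\qquad \ell=\frac{15^\circ}{\sqrt2-1}=0.6320\ldots,\qquad \kappa=\tfrac54L\ell=0.2686\ldots,$$

$$h(r)=\min(r,\sqrt2)-1,\qquad w(r)=\ell h(r).$$

Thus $w\le15^\circ$ and $\kappa h<0.11127$. A real function $g$ of a direction is *admissible* if

* (G1) $g(\theta+180^\circ)=-g(\theta)$ and $g(\theta-60^\circ)+g(\theta+60^\circ)=g(\theta)$;
* (G2) $g$ is $L$-Lipschitz;
* (G3) $|g|\le0.092$, and $\sum g(\theta_i)\le0.36$ for any five or fewer directions that are pairwise at least $30^\circ$ apart.

Fix an admissible $g$. Each face orients its light edges counterclockwise. For such an edge $e=re^{i\theta}$ it chooses an interval $J=[u_1,u_2]\subset[-w(r),w(r)]$. This gives the *value*

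$$V(e,J)=g(\theta+60^\circ+u_1)+g(\theta-60^\circ+u_2)+\tfrac L4\big(5w(r)-|J|\big).$$

Choosing $J=\{u\}$ is called *shifting by $u$*; the value is then $g(\theta+u)+\kappa h(r)$. The default choice is $u=0$. Whatever the two faces at an edge choose,

$$V(e,J)+V(-e,J')\ge0.\tag{7}$$

Indeed, by (G1) and (G2) the $g$-terms contribute at least $-L(2w-|J\cap J'|)$. If the intervals meet, move their endpoints. Otherwise shrink one to a point, move the point, and expand it. Finally, $|J\cap J'|\ge(|J|+|J'|-2w)/4$.

**LEMMA 1.** *Suppose the boundary of a face passes around a flap, from the start to the end of a base of direction $\theta$. The values on the flap can be chosen with sum at most*

* *$\operatorname{cost}(\text{flap})-t+g(\theta-\varphi)+g(\theta+\varphi)$ for a single flap;*
* *$\operatorname{cost}(\text{flap})-0.04$ for a double flap.*

*Proof.* Let a single flap have shorter sides $a\le b$. By the law of tangents, $(B-A)/2\le\frac12(b-a)\tan\varphi$. Also $(B-A)/2\le15^\circ$. So we may shift $b$ to make the angle $\varphi$ with the base. The direction of $a$ misses its target by $(B-A)/2$. The area is at least $\frac12(a+b-1)\sin2\varphi$. It remains to note that $\frac12\sin2\varphi\ge\kappa+\frac L2\tan\varphi$ on $[30^\circ,45^\circ]$, by concavity and a check of the endpoints.

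Next, if a side $a$ and the base $b$ of a flap enclose an angle in $[75^\circ,105^\circ]$, then (6) gives

$$\text{area}-\kappa h(a)+t_b\ge\tfrac b2\sin75^\circ+t_0(3-b^2)\ge\tfrac34.\tag{8}$$

Here $t_b$ is the number $t$ of that flap. This applies to the base triangle of a double flap, whose acute angles exceed $30^\circ$ and $45^\circ$. Use the first part for the other triangle, and bound the three $g$-terms by $0.092$ each. The surplus is at least $\frac34-k-0.276>0.04$. ∎

**LEMMA 2.** *Every inner face can choose its values with sum at most its cost.*

*Proof.* We use two facts about triangles.

(a) In a nonobtuse triangle with sides at least 1 and angles at least $30^\circ$, we have $A\ge45^\circ-\min(\frac{b-1}2,15^\circ)\ge45^\circ-w(b)$. This follows from $\tan A\ge a/b\ge1/b$.

(b) If $a=1\le b\le c\le\sqrt3$, then $|A-\arccos\frac c2|\le(b-1)/\sqrt3$. To see this, let $b$ grow from 1, and use $\partial A/\partial b=-(\cot C)/b$ with $60^\circ\le C\le120^\circ$.

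Below, "area" refers to the nonobtuse triangle of the face.

**No flap.** Let $a\le b\le c$. By the inradius bound, the cost grows faster under dilation than $\kappa\sum h$, and permitted intervals stay permitted. So assume $a=1$.

Put $\omega=60^\circ-\arccos(\min(c,\sqrt2)/2)$. Then $h(c)/\sqrt3\le\omega\le w(c)$ by convexity. Use (b) if $c\le\sqrt2$, and (a) together with $A\le45^\circ$ otherwise. This gives

$$|60^\circ-A-\omega|\le\min(w(b),\omega).$$

Also $|B-60^\circ|\le\omega$, since $\cos B\le c/2$, $B\ge45^\circ$ and $B-60^\circ\le(60^\circ-A)/2$.

Up to a reflection, the sides $c,a,b$ have directions $\theta$, $\theta+180^\circ-B$ and $\theta+180^\circ+A$. Leave $a$ unshifted, shift $b$ by $60^\circ-A-\omega$, and take $J=[-\omega,60^\circ-B]$ on $c$. The $g$-terms cancel. We must show that

$$f=\text{area}-k-\kappa\big(h(b)+h(c)\big)+\tfrac L4(\omega+60^\circ-B)\ge0.$$

If $b\ge\sqrt2$, then $\text{area}-k\ge\sqrt7/4-k>0.228>2\cdot0.11127$. If $b\le\sqrt2<c$, then at fixed $B$ we have $\partial_cf=\frac12\sin B-\kappa\cos A>0$. So we may assume $c\le\sqrt2$. There, at fixed $B$,

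$$\partial_c^2f=-\frac{\kappa\sin^2A}b+\frac{Lc}{4(4-c^2)^{3/2}}\le-\frac\kappa{4\sqrt2}+\frac L8<0.$$

Three boundary curves remain.

* For $b=c$, the function $\text{area}-k-2\kappa h(c)$ is concave in $c$, and nonnegative at $c=1$ and $c=\sqrt2$.
* For $b=1$, we have $f=\frac12\sin C-k-\kappa(2\sin\frac C2-1)+\frac L4(C-60^\circ)$. This is concave in $C$, zero at $60^\circ$, and greater than $0.06698-0.11127+0.04450>0$ at $90^\circ$.
* For $c=\sqrt2$, we have $d^2b/dB^2\ge-1$, so $d^2f/dB^2\le-\frac12+\kappa<0$. The endpoints lie on the first two curves.

**One flap.** Let $c$ be its base, which need not be the longest side. Suppose first that the flap is single. Shift $a$ and $b$ so as to cancel the two $g$-terms of Lemma 1 as far as possible. By (a), it suffices to show that

$$f=\text{area}-k+t-T(b,A)-T(a,B)\ge0,$$

$$\text{where}\quad T(b,A)=\kappa h(b)+\min\{0.184,\ L(A-\varphi-w(b))_+\}.$$

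Keep $c$ and $\varphi$ fixed, and move the opposite vertex perpendicularly towards $c$ at unit speed. The area falls at rate $c/2>0.7$. Each $T$ falls at rate at most $\sqrt{(\kappa-L\ell)^2+L^2}<0.35$. So $f$ decreases, and we may assume that $a\le b$ and that $C=90^\circ$ or $a=1$. Put $\delta=45^\circ-\varphi\in(0,15^\circ)$.

Let $C=90^\circ$ and $m=a+b-2$. Then

$$m\ge\sqrt{c^2-1}-1\ge\sqrt{1+2\sin2\delta}-1\ge\delta/\ell,$$

so $w(a)+w(b)\ge\delta$. Also $A\le45^\circ$ and $B\le45^\circ+m/2$. Hence the two positive parts have sum at most $\delta+m/2$. The area is at least $(1+m)/2$, so

$$f\ge t_0+(0.33-\kappa)m-L\delta\ge t_0-0.244\,\delta>0.$$

Let $a=1$. Then $A\le\varphi+w(b)$, by (b) if $b<\sqrt2$ and by $A\le45^\circ$ otherwise. Thus

$$f\ge\cos\varphi\sin B+\tfrac12\sin2\varphi-0.9774-\min\{0.184,\ L(B-\varphi)\}.$$

We have $B\ge45^\circ+\delta/2$, because $\cos B\le1/c$ and $2\cos\varphi\cos(45^\circ+\frac\delta2)=\sin\frac\delta2+\cos\frac{3\delta}2\ge1$.

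For $B\le76^\circ$, replace the minimum by $L(B-\varphi)$. The bound is then jointly concave, since $2\cos\varphi\sin B=\sin(B+\varphi)+\sin(B-\varphi)$. At the vertices of its domain it exceeds the following numbers.

| $(B,\varphi)$ | $(45^\circ,45^\circ)$ | $(52.5^\circ,30^\circ)$ | $(76^\circ,30^\circ)$ | $(76^\circ,45^\circ)$ |
|---|---|---|---|---|
| lower bound | 0.02 | 0.009 | 0.02 | 0.02 |

The range $B>76^\circ$ follows, since $\sin B$ increases and $L(76^\circ-\varphi)>0.183$.

If the flap is double, then $c>\sqrt3$, and we need $\text{area}-\kappa(h(a)+h(b))\ge k+0.184-0.04$. The same motion decreases the left side. In both end positions it is at least $\frac12+(\frac12-\kappa)(\sqrt2-1)>0.59$, which suffices.

**Two flaps.** Let their bases be $b\le c$, and put $M=\text{area}-k-\kappa h(a)+t_b+t_c$.

If $A\ge60^\circ$, the area is at least $kbc$, and $bc\ge2+0.41(b^2+c^2-4)$. By (6),

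$$\text{area}+t_b+t_c\ge2k+2t_0=1,\tag{9}$$

so $M>0.455$.

If $C\ge75^\circ$, the Delaunay condition gives $2\varphi_c\ge C$, so $t_c>0.049$. Then (8) gives $M>0.365$.

In the remaining case, $A<60^\circ$ and $B\le C<75^\circ$. The Neuberg–Pedoe inequality [15] states that $a'^2\cot A+b'^2\cot B+c'^2\cot C$ is at least four times the area of any triangle with sides $a',b',c'$, with equality for similar triangles. Take the sides $1,\sqrt2,\sqrt2$, and note that $\cot75^\circ=4t_0$. We get

$$\text{area}\ge\frac{\sqrt7}4+\frac{a^2-1}{4\sqrt3}+t_0(b^2+c^2-4).$$

Hence $M\ge\sqrt7/4-k+2t_0>0.362$.

If both flaps are single, Lemma 1 leaves five $g$-terms to be bounded by $M$. The gaps between their directions are

$$2\varphi_b,\quad2\varphi_c,\quad180^\circ-B-\varphi_c,\quad180^\circ-C-\varphi_b,\quad180^\circ-A-\varphi_b-\varphi_c.$$

The first four are at least $45^\circ$, and the last is nonnegative. For $A<60^\circ$ the last is at least $30^\circ$, and (G3) gives the bound $0.36$. For $A\ge60^\circ$ we treat one term separately and get $0.452$. Both bounds suffice.

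If exactly one flap is double, use $M-t_0>3\cdot0.092$. If both are, use $M-2t_0>0.092$.

**Three flaps.** Applying (9) at the largest angle gives $\text{area}-k+\sum t\ge1-k>6\cdot0.092$. A double flap only improves the estimate. ∎

**LEMMA 3.** *Let a wall have direction $\theta_0$, and let $v$ be a vector with $|v|\le0.092$. Suppose that*

$$Z(\beta):=W(\beta)+g(\theta_0+\beta)-v\cdot e^{i(\theta_0+\beta)}\ge0\qquad(|\beta|\le60^\circ).\tag{10}$$

*Then a face $F$ of this wall, with chain edge $e$, can choose its values with sum at most $\operatorname{cost}F-v\cdot e-R(F)$, where*

$$R(F)=\begin{cases}Z(\beta)+0.07(r-1)+z\Delta&\text{without a flap},\\ \min_\pm Z(\pm(\varphi-|\beta|))+0.1|\beta|+z\Delta&\text{with a single flap},\\ 0.04&\text{with a double flap}.\end{cases}$$

*Proof.* The face traverses $e$ backwards. By (5), $W(r,\beta)-v\cdot e$ increases in $r$ at rate at least $k-0.092>\kappa+0.07$. This proves the first case.

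In the third case $r>\sqrt3$ and $|\beta|<30^\circ$. So $W(r,\beta)-v\cdot e\ge\sqrt3(\frac38-0.092)-k>0$, and Lemma 1 applies.

In the second case assume $\beta\ge0$. By (6), $\beta<\varphi$. Decreasing $r$ to $2\cos\varphi$ gives

$$W(r,\beta)-v\cdot e+t+\sum_\pm g(\theta_0+\beta\pm\varphi)\ \ge\ \sum_\pm Z(\beta\pm\varphi)+2\cos\varphi\sin\beta\cos(\varphi-\beta),$$

with equality at $r=2\cos\varphi$. For $\beta\le15^\circ$ we have $Z(\beta+\varphi)\ge0$, and the last term is at least $0.9\beta$. For $\beta>15^\circ$ the last term is at least $1.1\beta$. The formula for $Z$ is $1.37$-Lipschitz, so $Z(\beta+\varphi)\ge-1.37(\beta-15^\circ)\ge-0.92\beta$. Now apply Lemma 1. ∎

We shall need a little slack. Put $\lambda=0.997$.

**COROLLARY 4.** *Let $g/\lambda$ be admissible. There is an odd function $\hat g$ on oriented light edges, with $\hat g(re^{i\theta})=g(\theta)+O(r-1)$, whose sums $S(F)$ over the light edges of the faces satisfy:*

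* *$S(F)\le\lambda\operatorname{cost}F$ for inner faces;*
* *$S(F)\le\operatorname{cost}F-v\cdot e-R(F)$ on a wall where Lemma 3 is applied to $(g,v)$;*
* *$S(F)\le\lambda\operatorname{cost}F-v\cdot e$ on a wall where it is applied to $(g/\lambda,v/\lambda)$.*

*Proof.* Use $\lambda$ times the values for $g/\lambda$, except on walls of the first kind, where we use the values for $g$. For a given $J$ the latter are at least as large, so (7) still holds. Choose $\hat g(e)$ between $-V(-e,J')$ and $V(e,J)$. ∎

## 3. A global estimate

### 3.1. TWO TEST FUNCTIONS

Define the complex function $G$ by $G(30^\circ j)=(-1)^j\gamma e^{i30^\circ j}$ for $j\in\mathbb Z$, and by linear interpolation in between. Write $G(\theta)=\Phi(\theta)e^{i\theta}$ and $\Lambda=\operatorname{Re}\Phi$. Then $\Phi(\theta+30^\circ)=-\Phi(\theta)$ and $\Lambda(0)=\gamma$.

For every unit vector $\nu$, the function $(G\cdot\nu)/\lambda$ is admissible. Condition (G1) follows from $G(\theta+60^\circ)=e^{i60^\circ}G(\theta)$. Also $|G|\le\gamma$ and $|G'|=(12\gamma/\pi)\cos15^\circ<0.3377$.

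For the sum in (G3), replace each $\theta_i$ by $30^\circ\lfloor\theta_i/30^\circ+U\rfloor$, with a common $U$ uniform in $[0,1)$. The expected sum is unchanged, and the new directions are distinct. So the sum is at most

$$\sum_{j=0}^{11}(G(30^\circ j)\cdot\nu)_+\le\gamma/\sin15^\circ<0.354.$$

The function $\gamma\cos\beta-W(\beta)$ is strictly convex on $[0,60^\circ]$, and it agrees with $\operatorname{Re}G$ at $0$, $30^\circ$ and $60^\circ$. Hence (10) holds for $g(\theta)=\operatorname{Re}G(\theta-\theta_0)$ and $v=\gamma e^{i\theta_0}$.

We need a variant $H$ of $\operatorname{Re}G$ that is smooth at $30^\circ$. On a short interval centred at $30^\circ$ put

$$H(\beta)=\gamma\cos\beta-W(\beta)+(\beta-30^\circ)^2.$$

Join this piece linearly to $H(0)=\gamma$ and $H(60^\circ)=\gamma/2$. Extend $H$ evenly, then by $H(\beta)=H(\beta-60^\circ)-H(120^\circ-\beta)$ on $[60^\circ,120^\circ]$, and then by $H(\beta+180^\circ)=-H(\beta)$. The result is even, satisfies (G1), and is smooth near $30^\circ+60^\circ\mathbb Z$.

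As the short interval shrinks, $H$ tends uniformly to $\operatorname{Re}G$. Its slopes approach $-0.326$, $-0.079$, $0.239$ on $[0,60^\circ]$, and $-0.087$, $-0.158$ on $[60^\circ,120^\circ]$, to three decimals. Fix the interval so short that:

* (H1) $H/\lambda$ is admissible;
* (H2) $\gamma\cos\beta-W(\beta)<H(\beta)<\operatorname{Re}G(\beta)$ for $0<\beta<60^\circ$, $\beta\ne30^\circ$;
* (H3) $|H(\beta-90^\circ)+\gamma\sin\beta|\le\lambda W(\beta)$ for $|\beta|\le60^\circ$.

For (H3), the function inside the absolute value vanishes at $0,\pm60^\circ$ and is $0.26$-Lipschitz, so (5) applies.

### 3.2. ELIMINATING MIXED ORIENTATIONS

On each inner face let $\theta\in[-30^\circ,30^\circ]$ be congruent modulo $60^\circ$ to the direction of one side. Put $\theta=0$ elsewhere in $Q$. Choose a point $x_F$ in every face.

By (G1), there is a vector $\Gamma(\theta)$, Lipschitz and $60^\circ$-periodic in $\theta$, with

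$$g(\theta+60^\circ j)=\Gamma(\theta)\cdot e^{i(\theta+60^\circ j)}\qquad(j\in\mathbb Z).$$

On an inner face, $\hat g(e)=\Gamma(\theta)\cdot e+O(\operatorname{cost}F)$.

Let $\chi$ be a fixed smooth function on the unit square, rescaled to $Q$, and let $x_e$ be the midpoint of $e$. Since $\hat g$ is odd,

$$\sum_F\chi(x_F)S(F)=\sum_F\sum_{e\subset\partial F}\big(\chi(x_F)-\chi(x_e)\big)\hat g(e).\tag{11}$$

By Green's formula, an inner face contributes to the right side

$$-\int_F\nabla\chi\times\Gamma(\theta)+O\big(|\Gamma(\theta)|\sigma^{-2}+\sigma^{-1}\operatorname{cost}F\big).\tag{12}$$

Let $K$ be the total cost of the inner faces and the faces of the two horizontal walls.

**LEMMA 5.** *Consider regular packings with $\sigma\to\infty$ and $D\le4\gamma\sigma+o(\sigma)$. Along a subsequence, and possibly after a quarter turn, $K=o(\sigma)$.*

*Proof.* We use the compactness, trace and chain rule theorems for functions of bounded variation [1, Chapter 3]. Rescale to the unit square. The functions $e^{6i\theta}$ have variation $O(1+D/\sigma)=O(1)$. Along a subsequence they converge in $L^1$ to a function of bounded variation, again written $e^{6i\theta}$.

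We may also assume that the costs of the inner faces, divided by $\sigma$ and placed at the points $x_F/\sigma$, converge weakly to a measure $\mu$. Likewise, the cost of the faces of each wall $I$, divided by $\sigma$, tends to some $c_I\ge0$. Then

$$\mu([0,1]^2)+\sum_Ic_I\le4\gamma.\tag{13}$$

By (11), (12) and Corollary 4, $\operatorname{curl}\Gamma(\theta)\le\lambda\mu$ in the open square whenever $g/\lambda$ is admissible. For $g=G\cdot\nu$ we have $\Gamma=\bar\Phi\nu$.

Mollifying $G$ preserves admissibility, so suppose for the moment that $\Phi$ is smooth. The derivative of $\bar\Phi(\theta)$ is a measure whose density has rank at most one. This is clear for the jump part. For the diffuse part it follows from the chain rule, since $e^{6i\theta}$ takes values in a circle. A density $\zeta\otimes\mathbf n$ with $|\mathbf n|=1$ contributes $\mathbf n\times(\zeta\nu)$ to the curl, and the supremum of this over $\nu$ is $|\zeta|$. So the variation measure of $\Phi(\theta)$ is at most $\lambda\mu$. Removing the mollification by lower semicontinuity, we get

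$$|\nabla\Lambda(\theta)|\le\lambda\mu\quad\text{as measures in the open square}.\tag{14}$$

Now take an open wall $I$ with tangent $\tau=e^{i\theta_0}$. Let $g$ be $\operatorname{Re}G(\cdot-\theta_0)$ or $H(\cdot-\theta_0)$, and let $v=\gamma\tau$. Use cutoffs $0\le\chi\le1$ that vanish near the other walls. First shrink their supports towards $I$, and then let them increase to 1 along $I$. In terms of the trace of $\theta$, we obtain

$$\lambda\mu(I)+c_I\ge\int_I\big(\gamma-\Gamma(\theta)\cdot\tau\big).\tag{15}$$

For the first choice of $g$ we have $\Gamma\cdot\tau=\epsilon_I\Lambda$, where $\epsilon_I=1$ on horizontal walls and $\epsilon_I=-1$ on vertical ones.

With the origin at the centre, $\psi=-\operatorname{sgn}(x_1x_2)\min(|x_1|,|x_2|)$ is 1-Lipschitz, and its tangential derivative on $I$ is $\epsilon_I$. Green's formula, applied to mollifications of $\psi$, and (14) give

$$\sum_I\int_I\epsilon_I\Lambda(\theta)\le\lambda\mu((0,1)^2).$$

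Summing (15), we find $\lambda\mu([0,1]^2)+\sum c_I\ge4\gamma$. By (13), $\mu=0$. Hence $e^{6i\theta}$ is constant.

Suppose that $\theta\notin30^\circ\mathbb Z$. Then $\tau$ is a positive combination of the two nearest directions in $\theta+60^\circ\mathbb Z$. By (H2), the second choice of $g$ in (15) gives $c_I>\gamma-\epsilon_I\Lambda(\theta)$ for all four walls. This contradicts (13).

So $\theta=0$, after a quarter turn if necessary. Now (15) gives $c_I\ge2\gamma$ on both vertical walls, and (13) gives $c_I=0$ on the horizontal ones. ∎

### 3.3. THE SHARP INEQUALITY

**LEMMA 6.** *Fix a smooth function $0\le\chi\le1$ of $x_1/\sigma$, equal to 1 near 0 and 1, and equal to 0 near $1/2$. For large $\sigma$, every regular packing satisfies*

$$D-4\gamma\sigma\ \ge\ {\sum_F}'\big(1-\lambda\chi(x_F)\big)\operatorname{cost}F+{\sum_F}''R(F)+\frac14\sum_{\rm corners}(\xi_1+\xi_2)-O\Big(\frac{K+K^2}\sigma\Big).\tag{16}$$

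*Here $\sum'$ runs over the faces counted in $K$, and $\sum''$ over the faces of the vertical walls. The numbers $R(F)$ are formed with $Z(\beta)=W(\beta)+H(\beta)-\gamma\cos\beta$.*

*Proof.* Consider the right half of $\chi$, and take $g(\theta)=H(\theta-90^\circ)$. Then $\Gamma(0)=(0,-\gamma)$. The second coordinate of $\Gamma$ is even in $\theta$ and smooth near 0. Hence $\Gamma_2(\theta)-\Gamma_2(0)=O(\theta^2)$.

Apply Corollary 4 with $v=(0,\gamma)$ on the right wall. On the horizontal walls use its last alternative with $v=\Gamma(0)$, which (H3) permits. Replace $\hat g(e)$ by $\hat g_0(e)=\hat g(e)-\Gamma(0)\cdot e$. The new face sums satisfy

$$S_0(F)\le\lambda\operatorname{cost}F\ \text{ in }{\sum}',\qquad S_0(F)\le\operatorname{cost}F-2\gamma\Delta-R(F)\ \text{ on the right wall}.\tag{17}$$

On a horizontal wall face, $\hat g_0=O(\operatorname{cost}F)$ by (H3) and (5).

On $[10,\sigma-10]\times[0,\sigma]$, the function $|\theta|$ has variation $O(K)$ by (4) and (5), and it vanishes at the bottom. The planar Sobolev inequality bounds its $L^2$ norm by a constant times its variation. Thus $\int\theta^2=O(K^2)$ and $\int|\theta|=O(\sigma K)$.

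Use (11) and (12) for $\hat g_0$ and $\Gamma-\Gamma(0)$. Since $\chi$ depends on $x_1$ only, they give

$$\sum_F\chi(x_F)S_0(F)=O\big((K+K^2)/\sigma\big).$$

Insert (17), and treat the left half in the same way. The lengths $\Delta$ on the vertical walls sum to $2\sigma-\sum\xi_2$, and $k-2\gamma=\frac14$. This yields (16). ∎

If $K=o(\sigma)$, then (16) gives, for large $\sigma$,

$$D-4\gamma\sigma\ge\tfrac12(1-\lambda)K\ge0.\tag{18}$$

If the bound of Theorem 2 failed for arbitrarily large $\sigma$, there would be regular packings with $\sigma\to\infty$ and $D<4\gamma\sigma$. Lemma 5 and (18) exclude this. That the bound is attained is shown in Phase 1 below.

## 4. Optimality for large $n=(pq+p+q)/2+1$

### 4.1. THE CANDIDATE PACKING

Let $d=3q^2-p^2\in\{8,12\}$, and put

$$\sigma_*=\frac{pq}{\sqrt{p^2+q^2}},\qquad x=\frac{\sigma_*}p,\qquad y=\frac{\sigma_*}q.$$

Then $x^2+y^2=1$ and $x^2-\frac14=\frac34-y^2=d/(4p^2+4q^2)$. The $n$ points $(ix,jy)$, indexed as in (2), form a packing in $[0,\sigma_*]^2$. As $q\to\infty$,

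$$pq(xy-k)\to\frac d{16},\qquad2\sigma_*(2kq-\sigma_*)\to\frac d{16},\qquad2pq\,\frac{2x-1}y\to\frac d2.\tag{19}$$

Theorem 1 follows if, for large $q$, this is the only packing of $n$ points in $[0,\sigma_*]^2$ up to symmetry. Suppose that other packings exist along a sequence $q\to\infty$, with $d$ fixed. We pass to subsequences freely.

### 4.2. THE GLOBAL ARGUMENT

*Phase 1: the cost is bounded.* Make the packings regular, with $\sigma=\sigma_*+o(1/q)$ and with the points moved by $o(1)$. By (3) and (19),

$$D-4\gamma\sigma=\frac d{16}-2k(N-n)+o(1).\tag{20}$$

Lemma 5 and (18) give $K=O(1)$, after a quarter turn if necessary. Since $d/16<2k$, they also give $N=n$, so no point was added.

The same computation shows that, at $\sigma_*$, the bound of Theorem 2 equals $n+d/(8\sqrt3)+o(1)<n+1$. This completes the proof of Theorem 2.

*Phase 2: the compression uses up the whole cost.* First, if two consecutive faces of a horizontal wall cost $o(1)$, their common chain vertex is within $o(1)$ of the wall. Otherwise, by (5), the two edges would rise and fall like two sides of an almost equilateral unit triangle. The Voronoi edge of the first would then meet the wall within $o(1)$ of the third vertex. This is impossible, since Voronoi edges stay at distance at least $\frac12$ from $X$.

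Fix a small $\eta>0$. Call a vertical line *good* if its abscissa lies in $[\eta\sigma,(1-\eta)\sigma]$ and the faces within distance 20 of it cost at most $\sigma^{-3/4}$ in total. The other abscissae in this range have measure $O(\sigma^{3/4})$.

Between the two horizontal chains, a good line has length at most $\sigma$ and at least $\sigma-o(1)$. This segment starts and ends on almost horizontal edges. It crosses only almost equilateral unit triangles, with $|\theta|=O(\sigma^{-3/4})$.

Along these triangles define a continuous row number $\rho$. It is affine on each triangle, constant on the almost horizontal side, and increases upwards by 1 along the other sides.

The cost of such a triangle is $(1+o(1))(a+b+c-3)/(2\sqrt3)$. If $a$ is its almost horizontal side, then $2k|\nabla\rho|=a/(1+\operatorname{cost}/k)$. Therefore

$$2k\,\partial_2\rho=1+O(\operatorname{cost}+\theta^2),\qquad2k\,\partial_2\rho\le1+\big(\tfrac12+o(1)\big)\frac{\operatorname{cost}}k.$$

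The increase of $\rho$ along a good line is an integer. By the first relation it is $\sigma/(2k)+o(1)$, so it equals $q$. Integrate the second relation over all good lines. The triangles they meet have total cost at least

$$(1-2\eta-o(1))\,2\sigma(2kq-\sigma)=(1-2\eta)\frac d{16}-o(1).$$

Apply (16) with $\chi=0$ on these triangles, and compare with (20). All the other nonnegative terms in (16) have sum at most $\eta d/8+o(1)$. Since $\eta$ is arbitrary, we obtain, uniformly:

* every face counted in $K$ costs $o(1)$;
* $R(F)=o(1)$ on the vertical walls;
* $\xi_1+\xi_2=o(1)$ at every corner.

*Phase 3: the combinatorial structure.* No face counted in $K$ has a flap. The same holds on the vertical walls. There a flap would have to be single, with $\beta,z\to0$ and, by (H2), $\varphi\to30^\circ$. Its circumcentre would lie at distance $\frac r2\cot2\varphi>0.4$ beyond the base, and hence outside $Q$.

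So all edges have length $1+o(1)$. Every chain edge has an endpoint within $o(1)$ of its wall, and a tilt within $o(1)$ of $30^\circ\mathbb Z$. All vertices of the horizontal chains are within $o(1)$ of their walls. Among these vertices, only the end ones have cells that reach a vertical wall. Thus the four chains form a simple closed polygon, tiled by almost equilateral triangles.

Consecutive boundary edges have the same direction modulo $60^\circ$, up to $o(1)$. As these directions stay near $30^\circ\mathbb Z$, all of them are near $60^\circ\mathbb Z$. So the vertical chains zigzag with tilts $\pm30^\circ+o(1)$.

Six triangles meet at every interior vertex. Replacing all triangles by equilateral ones therefore maps the polygon locally injectively into the triangular lattice. The boundary goes to a simple curve made of two horizontal segments and two zigzags, so the map is injective.

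Hence the points can be labelled $P_{ij}$, with $0\le i\le p'$, $0\le j\le q'$ and $i+j$ even, where $p',q'$ are even. Phase 2 gives $q'=q$, and then $N=n$ gives $p'=p$.

All edges are within $o(1)$ of their model directions. Indeed, among any $M$ consecutive rows of triangles, one costs $O(1/M)$. Starting from the wall, we see that its directions deviate by $O(1/M)+o(1)$. Every triangle is $O(M)$ steps from such a row, and each step adds $o(1)$. Now let $M$ be large.

*Phase 4: two contact paths.* Return to the unperturbed points in $[0,\sigma_*]^2$, and write $P_{ij}=(ix,jy)+U_{ij}$. Put $e_\pm=(x,\pm y)$. Along a diagonal edge with model vector $e=e_\pm$, write the increment of $U$ as $\alpha e+\delta e^\perp$. Then $\alpha,\delta=o(1)$ and $(1+\alpha)^2+\delta^2\ge1$. So

$$s:=\sum\max(-\alpha,0)\le\big(\tfrac12+o(1)\big)\sum\delta^2.\tag{21}$$

For a point with $i\in\{0,p\}$ or $j\in\{0,q\}$, call its distance from the corresponding wall a *gap*. All gaps are $o(1)$.

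A diagonal billiard path starting at a corner of the index rectangle reaches another corner after $\operatorname{lcm}(p,q)=pq/2$ steps. So the $pq$ diagonal edges form two such paths. Reflections preserve the residue modulo 4 of the constant in a line $i\pm j=\text{const}$. Hence neighbouring parallel lines belong to different paths. Let $s=s_1+s_2$ be the corresponding split of $s$.

Follow one path, record the component of $U$ in the direction of travel, and add the value 0 at both ends. The recorded number changes by $\alpha$ along an edge. At reflections and at the two ends it increases, by positive multiples of the gaps. So on path $j$ its total decrease and its total increase both equal $s_j$, and its absolute value is at most $s_j$. In particular,

$$\sum|\alpha|+\sum\text{gaps}=O(s).\tag{22}$$

If $s=0$, then $U=0$, contrary to assumption. So $s>0$.

*Phase 5: the final contradiction.* Replace the normal components of $U$ on the boundary by zero. This preserves the bounds $s_j$, since at a reflection it averages two recorded numbers. Extend $U$ by reflections to the $2pq$ points of $\mathbb Z_{2p}\times\mathbb Z_{2q}$ with $i+j$ even. On this torus define

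$$u=\frac{U\cdot e_+}{2xy},\qquad v=\frac{U\cdot e_-}{2xy},\qquad\nabla_\pm f(i,j)=f(i+1,j\pm1)-f(i,j),$$

$$a=\nabla_-u,\qquad b=\nabla_+v,\qquad m=\frac s{2xy},\qquad Y=\sum(a^2+b^2).$$

Since neighbouring lines belong to different paths, $|u|,|v|,|a|,|b|\le m$.

The differences $\nabla_+u$ and $\nabla_-v$ are uniformly $o(1)$, and by (22) their absolute sums are $O(s)$. The absolute sums of $\nabla_+a$ and $\nabla_-b$ are then $O(s)$ as well. Summation by parts gives

$$\sum a=\sum b=0,\qquad\sum ab=O(m^2),\qquad\sum ab(a+b)=O(m^3).\tag{23}$$

Moving both differences in $\sum\nabla_-u\,\nabla_+v$ to the other factor also gives $\sum ab=o(s)$.

Each diagonal edge has four copies on the torus. On each copy, $a$ or $b$ equals $\pm\delta$, up to $O(|\alpha|)$ and the adjacent gaps. The squares of these errors sum to $o(s)$. So (21) gives

$$8s\le(1+o(1))Y.\tag{24}$$

We now use the horizontal neighbours. The vector from the point $(i,j)$ to the point $(i+2,j)$ is

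$$\big(2x+y(a+b),\ x(a-b)\big),$$

up to errors of total size $O(s)$. The corresponding distance in the packing is at least 1, unless the pair straddles one of the mirrors $i=0$, $i=p$. With $\varepsilon=(2x-1)/y$, there are therefore numbers $\zeta_{ij}\ge0$ such that

$$a+b+\varepsilon+\zeta\ge0,\qquad\sum\zeta=O(s+Y+\sqrt Y).\tag{25}$$

On the two exceptional columns we take $\zeta=|a|+|b|$. This is allowed, because the column sums of $|a|+|b|$ differ by $O(s)$, and their average is $O(\sqrt Y)$ by the Cauchy–Schwarz inequality.

We have $2pq\varepsilon\to d/2$ by (19), and $\max|a+b|=o(1)$. Hence

$$Y+2\sum ab=\sum(a+b)(a+b+\varepsilon)\le\max|a+b|\,\Big(2pq\varepsilon+2\sum\zeta\Big).$$

With (24), this gives $Y\le o(1)(1+Y)$. So $Y$, $m$ and $\sum\zeta$ all tend to zero.

Finally, multiply the inequality in (25) by $(m-a)(m-b)\ge0$ and sum. By (23),

$$0\le m^2\Big(\frac d2+o(1)\Big)-mY.$$

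Since $m=(2/\sqrt3+o(1))s>0$, inequality (24) now yields

$$8\le\frac d{\sqrt3}+o(1).$$

But $d/\sqrt3\le4\sqrt3<7$. This contradiction proves Theorem 1. ∎

## 5. Summary and conclusions

We determined the exact optimum of (1), and proved that the optimizer is unique up to symmetry, for all sufficiently large members of an explicit infinite sequence. We also found the smallest linear coefficient for which a bound of Oler's form holds in all large squares.

Both thresholds come from compactness arguments. Thus no individual entry of Table I, such as $n=39$, is newly certified here. Grids with an unoccupied corner, such as the candidates for $n=52$ and $n=120$ and their larger analogues, are not covered by Theorem 1.
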